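\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\alg}{\textsc{DTSE}}

\title{Robust Time Series Analysis at Optimal Rates\\ and up to the Breakdown Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
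We consider learning a Gaussian AR($d$) model from $n$ observations, of which $k=\eps n$ carry additive outliers of arbitrary size and position, chosen independently of the series. Bhatia, Jain, Kamalaruban and Kar stated a consistency guarantee for $k=O(n/(d\log n))$. We give an estimator that runs in time $O(n\log n)$ and is consistent for \emph{every} fixed $\eps<1/2$ and \emph{every} order $d=o(n)$. Neither condition can be relaxed. At fixed $\eps$ its error is of order $\min\{\sqrt d/\ell,\,1/\sqrt\ell\}$ with $\ell=\log(en/d)$, and we prove that this is the minimax rate for all $d\le n$. A second polynomial time estimator attains the minimax rate $\eps/\log(n\eps^2)$, with no dependence on $d$, when $2d^3\sqrt n\le k\le n/d$. For bounded $d$ we find the minimax rate at every corruption level bounded away from $1/2$. Our lower bounds also show that no estimator attains the nearly parametric error stated in the earlier work.
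\end{abstract}

\section{Introduction}
Sensor readings, prices and traffic counts are often described by the auto-regressive model
\begin{equation}\label{eq:ar}
x_t=\sum_{h=1}^d w^*_hx_{t-h}+\sigma\xi_t,\qquad \xi_t\ \text{i.i.d.}\ \cN(0,1).
\end{equation}
Recordings of such series contain faults. In the \emph{additive outlier} model \cite{Fox,MMY}, the series evolves undisturbed but we see $y_t=x_t+b_t$, where at most $k=\eps n$ of $b_1,\dots,b_n$ are non-zero. The Robust Time Series Estimation (RTSE) problem asks for an estimate of $w^*$ from $y_1,\dots,y_n$.

Bhatia, Jain, Kamalaruban and Kar \cite{BJKK} approached RTSE as a robust regression of $y_t$ on its $d$ predecessors. Their main theorem states that block hard thresholding reaches error $\tilde O(\sqrt{d/n})$ in time $\tilde O(nd)$ whenever $k=O(n/(d\log n))$. A restriction of this kind is natural for a method that discards corrupted equations: each outlier spoils $d+1$ of them, so $n/d$ outliers can spoil them all.

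We remove the restriction, and we correct the rate. Write $\nu$ for the error without outliers, which is of order $\sqrt{d/n}$, and let $L=\log(e+\eps/\nu)$. Our results, for spectral densities bounded above and below, are as follows.
\begin{enumerate}
\item For all $d$ and all $\eps$ bounded away from $1/2$, an $O(n\log n)$ time estimator has error
\[
O\Big(\nu+\min\Big\{\frac{\eps\sqrt d}{L},\sqrt{\frac{\eps}{L}}\Big\}\Big)
\]
(Theorem~\ref{thm:main}(a)). It is consistent as soon as $d=o(n)$, and it tolerates a factor of order $d\log n$ more outliers than \cite{BJKK}. At $\eps=1/2$ the model is not identifiable.
\item For $k\gtrsim d^3\sqrt n$, a polynomial time estimator has error $O(\frac{\eps}{L}\sqrt{1+\eps d})$ (Theorem~\ref{thm:main}(b)). This is free of $d$ when $k\le n/d$.
\item These bounds are minimax optimal up to constants in four regimes: fixed $\eps$ with any $d$; bounded $d$ with any $\eps$; $2d^3\sqrt n\le k\le n/d$; and $k\le\sqrt n$ (Corollary~\ref{cor}).
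\end{enumerate}

Our rates are slower than the one stated in \cite{BJKK} because that statement is false. Already for $d=1$ and $k\asymp n/\log n$, every estimator has error $\Omega(1/\log^2 n)$ on some instance (Remark~\ref{rem:bjkk}).

Our estimators use pairs of observations and never try to locate the outliers. Deconvolution estimates each autocovariance with a bias of $O(\eps/L)$. The difficulty is that $d$ such biases can add up to $\eps\sqrt d/L$, which at fixed $\eps$ is useless once $d\ge\log^2n$. We prevent this in two ways. First, we build monotone estimating equations whose bias, as a function of the lag, is itself an autocorrelation sequence. Such a bias is nearly orthogonal to every sequence with a bounded spectrum. Second, we deconvolve along adaptively rotated bases, chosen so that the outliers cannot keep pushing in one direction.

We do not determine the minimax rate in every regime. For growing $d$, our upper and lower bounds can differ when $\sqrt n\ll k\ll d^3\sqrt n$ or $1/d\ll\eps\ll1$. We also do not optimize the dependence on the condition number of the spectrum.

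\textbf{Paper Organization}: Section~\ref{sec:cov} treats a single lag as a warm-up. Section~\ref{sec:ts} gives the algorithm and the main theorem, and Section~\ref{sec:lb} gives the lower bounds. The appendices contain the proofs.

\section{Related Works}
\textbf{Time Series}: Classical robust estimators for ARMA models are developed in \cite{MMY,MPY}. The closest work is \cite{BJKK}, and we know of no later paper that extends its range of $k$. Ruwanpathirana and Tyagi \cite{RT} study vector AR(1) models with outliers whose positions are oblivious and whose values are unrestricted. Their error bound has a term proportional to $\sqrt\eps$, so it does not vanish at fixed $\eps$. They also remark that the proof in \cite{BJKK} seems to need outliers independent of the noise, which is the model used here. The work \cite{CKMY} treats filtering from corrupted observations when the dynamics are known. Pairwise covariance estimators for cellwise contamination \cite{LT} have an error term of order $\eps$ in every entry.

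\textbf{Robust Regression}: With clean covariates and oblivious corruption of the responses, consistency is possible even when most responses are corrupted \cite{SBRJ,DNS}. Adaptive corruption of the responses is studied in \cite{DGKPX}. These results do not cover additive outliers, which also enter the covariates.

\textbf{Mean-Shift Contamination}: Fourier estimators of a Gaussian law from independent samples with sparse shifts were developed in \cite{CJ,CCNT,KG}. The optimal rate for the variance is $n^{-1/2}+\eps/\log(e+n\eps^2)$ \cite{CCNT,KG}, and \cite{WYT} considers the noise level under correlated noise. Our warm-up adapts these estimators to sums and differences of dependent pairs; see \cite{BTT} for entrywise covariance estimation by deconvolution. Our rate for bounded $d$ is the analogue of the variance rate. The main novelty lies in the upper and lower bounds for growing $d$.

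Efficient estimation of a high dimensional mean under mean shifts is due to \cite{DIKP}. Like that work and \cite{DKKLMS,LRV}, our second estimator controls a bias through a second moment matrix. Its choice of bases is in the spirit of Blackwell approachability \cite{Bl}. Our lower bounds use moment matching and Hermite expansions as in \cite{LNS,CL}.

\section{Robust Autocovariance Estimation}\label{sec:cov}
We begin by estimating one lag at a time. This fixes the notation and supplies a pilot estimate for the next section.

\textbf{Problem Formulation and Notation}: The clean series is a stationary and stable solution of \eqref{eq:ar}, with autocovariances $\gamma_h=\E x_tx_{t+h}$ and spectral density
\[
f(\omega)=\sum_{h\in\mathbb Z}\gamma_he^{ih\omega}=\frac{\sigma^2}{|1-\sum_{h=1}^d w^*_he^{ih\omega}|^2}\in[\mathfrak m,\mathcal M].
\]
Put $\kappa=\mathcal M/\mathfrak m$. We observe $y=x+b\in\R^n$, where $b$ is any fixed vector with $\norm b_0\le k$. A random $b$ independent of $x$ is covered by conditioning. We assume $k\ge1$ and $\eps=k/n\le\frac12-\alpha$ for some $\alpha>0$. Algorithms are given $d,k,\alpha,\mathfrak m,\mathcal M$ and a failure probability $\delta\in(0,1)$. Let
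\[
\nu=\sqrt{\frac{d\log(2/\delta)}{n}},\qquad L=\log\Big(e+\frac\eps\nu\Big).
\]
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\kappa$ and $\alpha$. Running times count arithmetic operations and evaluations of elementary functions. Theorem~\ref{thm:main}(b) also uses symmetric eigendecompositions. We write $F_q(\omega)=\sum_{|h|<q}(1-|h|/q)e^{ih\omega}\ge0$ for the Fej\'er kernel.

For the upper bounds we rescale so that $1/\kappa\le f\le1$. Then $x$ has covariance matrix at most $I$, and $\sigma^2\le\gamma_0\le1$ gives
\begin{equation}\label{eq:filter}
\Big|1-\sum_hw_h^*e^{ih\omega}\Big|^2\le\kappa .
\end{equation}
In particular $\norm{w^*}_2\le\sqrt\kappa$, so the output $0$ has error $O(\nu)$ if $\nu$ exceeds a constant. We may therefore assume $\nu\le\nu_0$ for a small $\nu_0=\nu_0(\kappa,\alpha)$. We use lags below $2H$, where $H=d\lceil\kappa\log(8\kappa)\rceil$. Since $H/n\lesssim\nu^2$, we may assume $2H/n\le\alpha/2$.

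\subsection{A Deconvolution Approach to a Single Lag}
For $1\le h<2H$ and $a>0$, define
\[
\phi_h^\pm(a)=\frac1n\sum_{t=1}^{n-h}\cos\big(a(y_t\pm y_{t+h})\big),\qquad
\chi_h^\pm(a)=\frac1n\sum_{t=1}^{n-h}\cos\big(a(b_t\pm b_{t+h})\big).
\]
Since $x_t\pm x_{t+h}\sim\cN(0,2(\gamma_0\pm\gamma_h))$, the quantity
\[
\tilde\chi_h^\pm(a)=e^{a^2(\gamma_0\pm\gamma_h)}\phi_h^\pm(a)
\]
has mean $\chi_h^\pm(a)$. When most pairs contain an outlier, $\chi_h^\pm$ can vanish at any given frequency, so we use several. Set
\[
J=1+\lceil 2/\alpha\rceil,\qquad\lambda^2=\frac L5,\qquad a_j=\frac{j\lambda}{J},\qquad p_j=\frac{2(J-j)}{J(J-1)}\quad(1\le j<J),
\]
\[
R=\frac{J^2\log(2/\alpha)}{\lambda^2},\qquad\theta^2=\frac{\alpha}{32J^2\log(2/\alpha)} .
\]
The weights $p_j$ sum to one. The pilot estimates are
\begin{equation}\label{eq:pilot}
\tilde v_h^\pm=\min_{j:\ \phi_h^\pm(a_j)>0}\frac{-\log\phi_h^\pm(a_j)}{a_j^2},\qquad
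\tg_h=\frac{\tilde v_h^+-\tilde v_h^-}2,\qquad\tg_0=\frac{\tilde v_1^++\tilde v_1^-}2 .
\end{equation}
Whenever a step of one of our algorithms is undefined, the algorithm outputs $0$.

\subsection{Consistency Guarantees}
Let $\zeta$ be the Euclidean norm of the vector of all differences $\tilde\chi_h^\pm(a)-\chi_h^\pm(a)$, over both signs, $1\le h<2H$ and $a\in\{a_j,\theta a_j:1\le j<J\}$.

\begin{lemma}\label{lem:noise}
(i) For $u\in\{1,\theta\}$, both signs and $1\le h<2H$,
\[
\sum_jp_j\chi_h^\pm(ua_j)\ge\max\{\alpha,\ 1-3\eps-2H/n\}.
\]
(ii) On an event $\cE$ of probability at least $1-\delta/2$, we have $\zeta\lesssim\eps+\nu$ and $\zeta\le\alpha/4$.
\end{lemma}

\begin{lemma}\label{lem:pilot}
On $\cE$, every $0\le h<2H$ satisfies $|\tg_h-\gamma_h|\le R$ and $|\tg_h-\gamma_h|\lesssim(\eps+\nu)/L$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:cov}.

\section{Robust Time Series Estimation}\label{sec:ts}
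We now estimate all lags jointly and recover $w^*$ from the Yule--Walker equations.

\textbf{Notation}: For $|h|<2H$ let $\tau_h=\min\{1,2-|h|/H\}$ and $\beta^*_h=\tau_h\gamma_h$. Let $K=4H-1$. Let $\cK$ be the convex set of even real sequences $(\beta_h)_{|h|<2H}$ such that
\[
\hat\beta(l):=\sum_h\beta_he^{2\pi ihl/K}\in\Big[\frac1{2\kappa},\,2\Big]\qquad(l=0,\dots,K-1).
\]
The Euclidean projection $\Pi$ onto $\cK$ clips the discrete Fourier transform, so it costs $O(K\log K)$. For $\beta\in\cK$, let $w(\beta)\in\R^d$ solve $\sum_{j=1}^d\beta_{i-j}w_j=\beta_i$ for $1\le i\le d$.

\subsection{\alg: A Deconvolution Approach to Consistent Robust Time Series Estimation}
Our method \alg{} (Deconvolved Time Series Estimation) has a coarse and a fine version. Both start from \eqref{eq:pilot}.

\textbf{Coarse version}: For $1\le h<2H$ and $|g-\tg_h|\le R$, define the score
\[
\Psi_h(g)=\sum_j\frac{p_j}{2\theta^2a_j^2}\Big(e^{\theta^2a_j^2(\tg_0+g)}\phi_h^+(\theta a_j)-e^{\theta^2a_j^2(\tg_0-g)}\phi_h^-(\theta a_j)\Big).
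\]
Extend it continuously to $\R$ with slope $1$ outside this interval. Put $G(\beta)_0=\beta_0-\tg_0$, and $G(\beta)_h=\tau_h\Psi_{|h|}(\beta_h/\tau_h)$ for $h\neq0$. Starting from any $\beta^0\in\cK$, iterate
\[
\beta^{i+1}=\Pi\big(\beta^i-\tfrac12G(\beta^i)\big).
\]
After $T_0=\lceil\frac4\alpha\log\frac2\nu\rceil$ steps, return $w(\beta^{T_0})$. Unlike the pilot, the score uses the same frequencies and weights at every lag. This gives its bias a structure across lags.

\textbf{Fine version}: This version is used when $\eps\ge d^{5/2}\nu$. Let $\eps_0=\eps_0(\kappa,\alpha)$ be a small constant. If $\eps>\eps_0$, return the coarse estimate. Otherwise let $\eta\asymp\eps/L$ be the bound on $\max_h|\tg_h-\gamma_h|$ from Lemma~\ref{lem:pilot}, and let $\bar\lambda^2=L/25$ and $n'=n-2H$. Split the lags $1,\dots,2H-1$ into $O(1+\eps d)$ groups, each of size at most $\eps_0/\eps$. For a group $\mathcal I$ of size $p$, put
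\[
Y_t=(y_t,(y_{t+h})_{h\in\mathcal I}),\qquad
\Gamma^-=(\tg_{|h-h'|})_{h,h'\in\{0\}\cup\mathcal I}-2\eta\diag(1,p,\dots,p),
\]
\[
\hat\psi(u)=e^{\bar\lambda^2u^\top\Gamma^-u/2}\,\frac1{n'}\sum_{t=1}^{n'}\cos(\bar\lambda\ip u{Y_t}),\qquad u\in\R^{1+p}.
\]
The matrix $\Gamma^-$ underestimates the clean covariance. As we will show, this makes $\hat\psi(u)$ close to $\psi(u)=\E\cos\ip u{(A,B)}$ for an auxiliary random vector $(A,B)\in\R\times\R^p$.

Given an orthogonal $p\times p$ matrix $Q$, round its entries towards zero to multiples of $p^{-2}$, and call the resulting columns $v_1,\dots,v_p$. Define
\begin{equation}\label{eq:mT}
c_j=\E\cos\ip{v_j}B,\qquad X_j=\frac{\sin A\,\sin\ip{v_j}B}{c_j},\qquad m(Q)=\E X,\qquad T(Q)=\E XX^\top .
\end{equation}
By the product-to-sum formulas, each of $c_j$, $c_jm_j$ and $c_jc_lT_{jl}$ is a fixed linear combination of at most six values of $\psi$ on the finite set
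\[
\mathcal U=\{0,\pm1,\pm2\}\times\{v\in p^{-2}\mathbb Z^p:\norm v_2\le2\}.
\]
Substituting $\hat\psi$ for $\psi$ gives a vector $\hat m(Q)$ and a symmetric matrix $\hat T(Q)$. Start from $W_0=0$ and do the following for $i=1,\dots,p^2$.
\begin{enumerate}
\item Choose an orthogonal $Q_i$ such that $Q_i^\top W_{i-1}Q_i$ is diagonal.
\item Let $O_i$ be $\hat T(Q_i)$ with its diagonal set to zero, and put $W_i=W_{i-1}+Q_iO_iQ_i^\top$.
\end{enumerate}
The estimate for the group is
\[
\hat\gamma_{\mathcal I}=\tg_{\mathcal I}+\frac1{\bar\lambda^2p^2}\sum_{i=1}^{p^2}Q_i\hat m(Q_i).
\]
Finally set $\hat\gamma_0=\tg_0$ and return $w\big(\Pi((\tau_h\hat\gamma_{|h|})_h)\big)$.

\subsection{Convergence and Consistency Guarantees}
\begin{theorem}\label{thm:main}
Let $y$ be an AR($d$) series with spectral density in $[\mathfrak m,\mathcal M]$, observed with at most $k=\eps n\le(\frac12-\alpha)n$ additive outliers. Each of the following error bounds holds with probability at least $1-\delta$.
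\begin{enumerate}
\item[(a)] The coarse version of \alg{} runs in time $O(n\log n)$ and satisfies
\[
\norm{\hat w-w^*}_2\lesssim\sqrt{\frac{d\log(2/\delta)}n}+\min\Big\{\frac{\eps\sqrt d}L,\ \sqrt{\frac\eps L}\Big\}.
\]
\item[(b)] If $k\ge d^3\sqrt{n\log(2/\delta)}$, the fine version runs in polynomial time and satisfies
\[
\norm{\hat w-w^*}_2\lesssim\frac\eps L\sqrt{1+\eps d}.
\]
\end{enumerate}
\end{theorem}

The theorem assumes nothing about the sizes, signs or spacing of the outliers. Part (a) applies even when every run of $d+1$ consecutive observations contains an outlier. The proof starts by reducing the problem to the estimation of $\beta^*$.

\begin{lemma}\label{lem:yw}
We have $\beta^*\in\cK$. Every $\beta\in\cK$ satisfies $\norm{w(\beta)-w^*}_2\le2\kappa^{3/2}\norm{\beta-\beta^*}_2$.
\end{lemma}

\textbf{Coarse convergence}: The map $G$ is strongly monotone. Its value at the truth is, up to a small remainder, a tapered sequence with a non-negative spectrum of small total mass.

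\begin{lemma}\label{lem:score}
On $\cE$, each $G(\beta)_h$ is a function of $\beta_h$ with slopes in $[\alpha/2,2]$. Moreover, $G(\beta^*)_h=-\tau_hS_h+r_h$, where $\norm r_2\lesssim(\eps+\nu)/L$ and $S$ is a finitely supported even sequence with
\[
\sum_hS_he^{ih\omega}\ge0\ \text{ for all }\omega,\qquad S_0\lesssim\eps/L .
\]
\end{lemma}

\begin{lemma}\label{lem:coarse}
On $\cE$, we have $\norm{\beta^{T_0}-\beta^*}_2\lesssim\nu+\min\{\eps\sqrt d/L,\sqrt{\eps/L}\}$.
\end{lemma}

\textbf{Fine convergence}: In any one basis, the entries of $T(Q)$ are $O(\eps)$, but its operator norm can be $p$ times larger. The rule for choosing $Q_i$ makes each new off-diagonal part orthogonal to the sum of the earlier ones, so these parts average out. A whole group of lags then incurs only the bias of a single lag.

\begin{lemma}\label{lem:fine}
Let $d^{5/2}\nu\le\eps\le\eps_0$. With probability at least $1-\delta$, the event $\cE$ holds and every group satisfies $\norm{\hat\gamma_{\mathcal I}-\gamma_{\mathcal I}}_2\lesssim\eps/L$.
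\end{lemma}

Appendix~\ref{app:ts} proves these lemmas and Theorem~\ref{thm:main}.

\begin{remark}
The independence of $b$ and $x$ is used for the gain in $L$ and for the bound $\sqrt{\eps/L}$. If $b$ may depend arbitrarily on $x$ and $\eps$ is below a small constant, the coarse version run with $L=1$ still has error $O(\nu+\eps\sqrt d)$. To see this, apply the analysis with $b=0$. Altering $k$ observations then moves each $\tilde\chi_h^\pm(a)$ by $O(\eps)$. Lemma~\ref{lem:pilot} and the slope bound use only entrywise deviations, and $\norm r_2$ grows by $O(\eps\sqrt d)$. So for $d=o(n)$, consistency throughout the range of \cite{BJKK} needs no independence.
\end{remark}

\section{Lower Bounds}\label{sec:lb}
\begin{theorem}\label{thm:lb}
Let $\kappa\ge4$, $1\le d\le n$ and $1\le k=\eps n\le n$. For every estimator $\hat w$, there are an AR($d$) process with spectral density in $[\mathfrak m,\mathcal M]$ and a fixed $k$-sparse vector $b$ such that, with probability at least $1/4$,
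\[
\norm{\hat w-w^*}_2\ge c\Big(\sqrt{\frac dn}+\frac{\eps}{\log(e+n\eps^2)}+\min\{v\sqrt d,\sqrt v\}\Big),\qquad
v=\frac{\eps^2}{\log\frac e\eps\,\log\frac{en}{\eps d}} .
\]
Here $c>0$ is universal. The bound holds even if $\sigma$ is known.
\end{theorem}

For the second term, outliers arrive in pairs and imitate a change in the correlations. For the third, they imitate a Gaussian component of variance about $v$ whose spectrum lies in a narrow band. Such a component is weak at each time step, but it can change the coefficients by $\sqrt v$.

Let $\mathcal R$ be the infimum of the errors that some estimator guarantees with probability $9/10$, uniformly over the model.

\begin{corollary}\label{cor}
Let $\kappa\ge4$, $d\le n$ and $\eps\le\frac12-\alpha$. Then
\[
\mathcal R\asymp\begin{cases}
\min\Big\{\dfrac{\sqrt d}{\log(en/d)},\ \dfrac1{\sqrt{\log(en/d)}}\Big\}&\text{if }\eps\ge\alpha,\\[2.5ex]
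\dfrac1{\sqrt n}+\dfrac{\eps}{\log(e+n\eps^2)}&\text{if }d=O(1),\\[2.5ex]
\sqrt{d/n}&\text{if }k\le\sqrt n,\\[1ex]
\dfrac{\eps}{\log(e+n\eps^2)}&\text{if }2d^3\sqrt n\le k\le n/d .
\end{cases}
\]
\alg{} attains the first three rates in time $O(n\log n)$, and the last in polynomial time.
\end{corollary}

\begin{remark}[The rate stated in \cite{BJKK}]\label{rem:bjkk}
Take $d=1$, $\kappa=4$ and $k=\lfloor c'n/\log n\rfloor$ with $c'$ small. These instances satisfy the hypothesis of the main theorem of \cite{BJKK}, which promises error $O(\sqrt{\log n/n})$ with probability $0.9$. Theorem~\ref{thm:lb} gives error $\Omega(1/\log^2n)$ with probability $1/4$, a contradiction. Requiring the first observation to be clean changes nothing, since our construction corrupts it with probability $o(1)$. By Corollary~\ref{cor}, for bounded $d$ the stated rate is attainable exactly when $k=O(\sqrt{n\log n}\,\log\log n)$.

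One gap in that paper is in the recurrence for its fine convergence phase, which is derived for regression and reused for time series. The contribution of undetected outliers is bounded through an inequality of the form $\norm{Xu}_2\ge\lambda_n\norm u_2$, where $X$ is $d\times n$ and $u\in\R^n$. This fails near the kernel of $X$.
\end{remark}

\begin{remark}[Breakdown]
The AR(1) processes with coefficients $\pm1/4$ and equal variances have the same law at odd times. Add independent $\cN(0,s^2)$ outliers at the even times. The total variation distance between the two observed laws tends to zero as $s\to\infty$. So no estimator is uniformly consistent when $k=\lfloor n/2\rfloor$.
\end{remark}

\appendix
\section{Supplementary Material for Robust Autocovariance Estimation}\label{app:cov}
We use Gaussian concentration in the following standard form. Let $x$ be Gaussian with covariance at most $I$, and let $F$ be $\varrho$-Lipschitz. Then $D=F(x)-\E F(x)$ satisfies $\E e^{sD}\le e^{s^2\varrho^2/2}$ for all real $s$. Consequently,
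\begin{equation}\label{eq:conc}
\PP(|D|>s)\le2e^{-s^2/(2\varrho^2)},\qquad\E e^{D^2/(4\varrho^2)}\le\sqrt2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
(i) We have $1+(J-1)\sum_jp_j\cos(j\omega)=F_J(\omega)\ge0$. Hence $\sum_jp_j\cos(j\omega)\ge-\alpha/2$ for all $\omega$. At most $2k$ of the $n-h$ pairs contain an outlier, and every other pair contributes $1$. The sum is therefore at least $1-h/n-2\eps-\alpha\eps$. This implies both bounds, because $1-2\eps\ge2\alpha$, $h/n\le\alpha/2$ and $\eps\le1/2$.

(ii) As a function of $x$, each $\phi_h^\pm(a)$ with $a\le\lambda$ has partial derivatives bounded by $2\lambda/n$. So it is $(2\lambda/\sqrt n)$-Lipschitz. Let $D_1,\dots,D_N$ be the centered statistics that enter $\zeta$, where $N\le8HJ$. By convexity and \eqref{eq:conc},
\[
\E\exp\Big(\frac n{16\lambda^2N}\sum_iD_i^2\Big)\le\sqrt2 .
\]
Markov's inequality gives $(\sum_iD_i^2)^{1/2}\lesssim\lambda\nu$ with probability at least $1-\delta/2$. Since $\gamma_0\pm\gamma_h\le2$ and $\lambda\le e^{\lambda^2/2}$, on this event
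\[
\zeta\lesssim\lambda e^{2\lambda^2}\nu\le e^{L/2}\nu=\sqrt{\nu(e\nu+\eps)} .
\]
The right side is both $O(\eps+\nu)$ and $O(\sqrt{\nu_0})$. Choosing $\nu_0$ small gives $\zeta\le\alpha/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
By definition,
\[
\tilde v_h^\pm-(\gamma_0\pm\gamma_h)=\min_{j:\ \tilde\chi_h^\pm(a_j)>0}\big(-a_j^{-2}\log\tilde\chi_h^\pm(a_j)\big).
\]
Every $\tilde\chi_h^\pm(a_j)$ is at most $1+\zeta$. By Lemma~\ref{lem:noise}, one of them is at least
\[
u:=\max\{\alpha,1-3\eps-2H/n\}-\zeta\in[\alpha/2,1].
\]
So the minimum lies in $[-\zeta/a_1^2,\ \log(1/u)/a_1^2]$, where $a_1=\lambda/J$. Both endpoints are at most $R$ in absolute value. Also $\log(1/u)\le(1-u)/u\lesssim\eps+\nu$ and $\zeta\lesssim\eps+\nu$. Taking half sums and half differences finishes the proof.
\end{proof}

\section{Supplementary Material for Robust Time Series Estimation}\label{app:ts}
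\subsection{Main Result}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The error bound follows from Lemmas~\ref{lem:noise}, \ref{lem:yw} and \ref{lem:coarse}. For each $a$, the values $\phi_h^\pm(a)$ are sums and differences of the autocorrelations of $(\cos ay_t)_t$ and $(\sin ay_t)_t$. So $O(1)$ fast Fourier transforms compute them all. Each iteration costs $O(d\log n)$. The Toeplitz system for $w(\beta)$ has condition number at most $4\kappa$, as shown in the proof of Lemma~\ref{lem:yw}. Conjugate gradients therefore solve it to accuracy $\nu$ in $O(\log(1/\nu))$ steps of the same cost. Since $d\log(1/\nu)\lesssim n$, the total time is $O(n\log n)$.

(b) The hypothesis says that $\eps\ge d^{5/2}\nu$. In particular $\eps\ge\nu$, so $\nu\lesssim\eps/L$. If $\eps>\eps_0$, part (a) gives error $O(\eps\sqrt d/L)$, and $d\lesssim\eps d$. Otherwise, summing the squared errors from Lemma~\ref{lem:fine} over the groups, and using Lemma~\ref{lem:pilot} at lag $0$, gives
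\[
\sum_{|h|<2H}(\hat\gamma_{|h|}-\gamma_h)^2\lesssim(1+\eps d)\,\eps^2/L^2 .
\]
Tapering and projecting onto $\cK\ni\beta^*$ do not increase this error, so Lemma~\ref{lem:yw} applies. Each group needs $p^2$ eigendecompositions and $O(p^4)$ evaluations of $\hat\psi$, where $p\lesssim d$.
\end{proof}

\subsection{Stability of the Yule--Walker Equations}
\begin{proof}[Proof of Lemma~\ref{lem:yw}]
Multiplying Fourier coefficients by $\tau_h$ is convolution with the de la Vall\'ee Poussin kernel $2F_{2H}-F_H$. Call this operator $\mathcal V$. It has norm at most $3$ on $L^\infty$, and it fixes trigonometric polynomials of degree at most $H$.

The function $u=1-1/(\kappa f)$ is a trigonometric polynomial of degree at most $d$ with values in $[0,1-1/\kappa]$. Hence $P=\kappa^{-1}\sum_{i=0}^{H/d}u^i$ has degree at most $H$, and
\[
0\le f-P=fu^{H/d+1}\le e^{-H/(d\kappa)}\le\frac1{8\kappa}.
\]
Therefore $\norm{\mathcal Vf-f}_\infty\le4\norm{f-P}_\infty\le1/(2\kappa)$. This shows $\beta^*\in\cK$.

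For $\beta\in\cK$, the matrix $\Gamma_\beta=(\beta_{i-j})_{i,j\le d}$ is a principal submatrix of the circulant matrix with eigenvalues $\hat\beta(l)$. So its eigenvalues lie in $[1/(2\kappa),2]$. Put $D=\beta-\beta^*$. We have $\beta_h^*=\gamma_h$ for $|h|\le d$, and $\gamma_i=\sum_j\gamma_{i-j}w_j^*$ for $1\le i\le d$. Thus
\[
\big(\Gamma_\beta(w(\beta)-w^*)\big)_i=D_i-\sum_{j=1}^dw^*_jD_{i-j}.
\]
By Parseval's identity and \eqref{eq:filter}, this vector has norm at most $\sqrt\kappa\norm D_2$.
\end{proof}

\subsection{Coarse Convergence Analysis}
\begin{proof}[Proof of Lemma~\ref{lem:score}]
For $|g-\tg_h|\le R$,
\[
\Psi_h'(g)=\frac12\sum_\pm\sum_jp_j\exp\big(\theta^2a_j^2(\tg_0-\gamma_0\pm(g-\gamma_h))\big)\,\tilde\chi_h^\pm(\theta a_j).
\]
By Lemma~\ref{lem:pilot}, each exponent is at most $3\theta^2\lambda^2R=3\alpha/32$ in absolute value. So each exponential is within $\alpha/8$ of $1$. Lemma~\ref{lem:noise} now gives
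\[
\frac\alpha2\le\alpha-\zeta-\frac\alpha8(1+\zeta)\le\Psi_h'(g)\le\Big(1+\frac\alpha8\Big)(1+\zeta)\le2 .
\]
All remaining slopes equal $1$, which proves the first claim.

Put $q_j=p_j(\theta a_j)^{-2}\exp(\theta^2a_j^2(\tg_0-\gamma_0))$. These numbers are positive, are $O(1/L)$, and do not depend on $h$. Since $|\gamma_h-\tg_h|\le R$,
\[
\Psi_h(\gamma_h)=\frac12\sum_jq_j\big(\tilde\chi_h^+(\theta a_j)-\tilde\chi_h^-(\theta a_j)\big).
\]
Replacing $\tilde\chi$ by $\chi$ changes this vector, indexed by $h$, by $O(\zeta/L)$ in Euclidean norm. The result of the replacement is $-S_h$, where
\[
S_h=\sum_j\frac{q_j}n\sum_{t=1}^{n-|h|}\sin(\theta a_jb_t)\sin(\theta a_jb_{t+|h|})\qquad(h\in\mathbb Z).
\]
We have $\sum_hS_he^{ih\omega}=\sum_j\frac{q_j}n\big|\sum_t\sin(\theta a_jb_t)e^{it\omega}\big|^2\ge0$. Since $b$ is $k$-sparse, $S_0\le\eps\sum_jq_j\lesssim\eps/L$. Finally, $r_0=\gamma_0-\tg_0+S_0=O((\eps+\nu)/L)$.
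\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
By Lemma~\ref{lem:score}, the iteration is a contraction of $\cK$ with factor $1-\alpha/4$. By Parseval's identity, $\cK$ has diameter at most $2$. So $\beta^{T_0}$ is within $\nu$ of the fixed point $\beta^\circ$.

Let $D=\beta^\circ-\beta^*$. Since $\beta^*\in\cK$, the characterization of the projection gives $\ip{G(\beta^\circ)}D\le0$. Hence
\begin{equation}\label{eq:vi}
\frac\alpha2\norm D_2^2\le\ip{G(\beta^\circ)-G(\beta^*)}D\le\ip{\tau S}D+\norm r_2\norm D_2 .
\end{equation}
We bound $\ip{\tau S}D$ in two ways. First, $|S_h|\le S_0$, so it is at most $\sqrt KS_0\norm D_2$. With \eqref{eq:vi}, this gives $\norm D_2\lesssim\norm r_2+\eps\sqrt d/L$.

Second, let $P(\omega)=\sum_hS_he^{ih\omega}\ge0$. The transform of $\tau S$ is $2F_{2H}*P-F_H*P$. Both convolutions are non-negative trigonometric polynomials of degree less than $K$ with constant term $S_0$. So each has average $S_0$ over the $K$ grid points. Also $|\hat D(l)|\le2$, because $\beta^\circ,\beta^*\in\cK$. Therefore
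\[
\ip{\tau S}D=\frac1K\sum_l\widehat{\tau S}(l)\,\hat D(l)\le6S_0 .
\]
With \eqref{eq:vi}, this gives $\norm D_2\lesssim\norm r_2+\sqrt{\eps/L}$. The lemma follows, since $\norm r_2\lesssim\nu+\eps/L$ and $\eps/L$ is at most each term of the minimum.
\end{proof}

\subsection{Fine Convergence Analysis}
\begin{proof}[Proof of Lemma~\ref{lem:fine}]
The constants in this proof do not depend on $\eps_0$. We use $p\lesssim d$, $\eps p\le\eps_0$ and $n'\ge n/2$.

\emph{Step 1: sampling error.} For $u\in\mathcal U$, the statistic $\frac1{n'}\sum_t\cos(\bar\lambda\ip u{Y_t})$ has partial derivatives in $x$ bounded by $\bar\lambda\norm u_1/n'$. So it is $O(\bar\lambda\sqrt{d/n})$-Lipschitz. Since $|\mathcal U|\le5(4p^2+1)^p$, there are $e^{O(d^2)}$ such statistics over all groups. By \eqref{eq:conc} and a union bound, with probability at least $1-\delta/2$ all of them are within $O(\bar\lambda d\nu)$ of their means. Fix data for which this event and $\cE$ both hold. From now on, probabilities and expectations refer only to auxiliary variables.

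\emph{Step 2: the auxiliary vector.} Let $\Gamma\preceq I$ be the covariance of $(x_t,(x_{t+h})_{h\in\mathcal I})$, and let $\tilde\Gamma$ be its pilot estimate. For $u=(u_0,u')\in\R\times\R^p$,
\[
|u^\top(\Gamma-\tilde\Gamma)u|\le\eta\norm u_1^2\le2\eta\,(u_0^2+p\norm{u'}_2^2).
\]
Hence $0\preceq\Gamma-\Gamma^-\preceq4\eta\diag(1,p,\dots,p)$. Let $Z=(Z_0,Z')\sim\cN(0,\bar\lambda^2(\Gamma-\Gamma^-))$. Independently, let $U=(U_0,U')=\bar\lambda(b_t,(b_{t+h})_{h\in\mathcal I})$ with $t$ uniform on $\{1,\dots,n'\}$. Put $(A,B)=U+Z$. Then
\begin{equation}\label{eq:aux}
\PP(U_0\ne0)\le2\eps,\quad\PP(U'\neq0)\le2\eps p,\quad\Var Z_0\lesssim\eps,\quad\norm{\operatorname{Cov}Z'}_{\rm op}\lesssim\eps p .
\end{equation}
The vector we want to estimate is
\[
g:=\E Z_0Z'=\bar\lambda^2(\gamma_{\mathcal I}-\tg_{\mathcal I}),\qquad\norm g_2\lesssim\eps\sqrt p .
\]
The statistic in Step 1 has mean $e^{-\bar\lambda^2u^\top\Gamma u/2}\,\E\cos\ip uU$. Multiplying this mean by $e^{\bar\lambda^2u^\top\Gamma^-u/2}$ gives exactly $\psi(u)$. On $\mathcal U$ the multiplier is at most $e^{4\bar\lambda^2}$. Also $\bar\lambda e^{4\bar\lambda^2}\le e^{L/5}\lesssim(\eps/\nu)^{1/5}$. Since $\eps\ge d^{5/2}\nu$, we obtain
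\begin{equation}\label{eq:psi}
\max_{u\in\mathcal U}|\hat\psi(u)-\psi(u)|\lesssim d\,\eps\,(\nu/\eps)^{4/5}\le\eps/d .
\end{equation}

\emph{Step 3: one basis.} Fix any orthogonal $Q$, and let $V$ be the matrix with columns $v_j$. Then $\norm{v_j}_2\le1$ and $\norm{V-Q}_{\rm op}\le1/p$. By \eqref{eq:aux}, $c_j\ge1-O(\eps p)\ge1/2$ for small $\eps_0$. By \eqref{eq:psi}, the estimate of $c_j$ is at least $1/4$. Also
\[
|T_{jl}|\le4\E\sin^2A\le4\big(\PP(U_0\neq0)+\Var Z_0\big)\lesssim\eps .
\]
By \eqref{eq:psi}, every entry of $\hat m-m$ and $\hat T-T$ is $O(\eps/d)$. Therefore
\begin{equation}\label{eq:err}
\norm{\hat m-m}_2\lesssim\eps,\qquad\norm{\hat T-T}_{\rm op}\lesssim\eps,\qquad\max_{j,l}|\hat T_{jl}|\lesssim\eps .
\end{equation}
These bounds hold for all $Q$ at once, so $Q$ may depend on the data.

Write $m=m^{\rm in}+m^{\rm out}$, where $m^{\rm in}=\E[X1_{U_0=0}]$ and $m^{\rm out}=\E[X1_{U_0\ne0}]$. For every real $s$, the Gaussian characteristic function gives
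\[
\E\big[\sin Z_0\,\sin(s+\ip{v_j}{Z'})\big]=e^{-\Var Z_0/2}\,\sinh\ip{v_j}g\ \E\cos(s+\ip{v_j}{Z'}).
\]
Apply this conditionally on $U$, with $s=\ip{v_j}{U'}$. Using \eqref{eq:aux} and $\ip{v_j}g^2\lesssim\eps^2p\le\eps$, we get
\[
m_j^{\rm in}=e^{-\Var Z_0/2}\,\sinh\ip{v_j}g\,\Big(1-\frac{\E[1_{U_0\ne0}\cos\ip{v_j}B]}{c_j}\Big)=\ip{v_j}g\,(1+O(\eps)).
\]
It follows that
\begin{equation}\label{eq:in}
\norm{Qm^{\rm in}-g}_2\lesssim(\eps+1/p)\norm g_2\lesssim\eps .
\end{equation}
For the other part, the Cauchy--Schwarz inequality gives, for every $z\in\R^p$,
\begin{equation}\label{eq:out}
\ip z{Qm^{\rm out}}^2\le\PP(U_0\ne0)\,\E\ip z{QX}^2\le2\eps\,z^\top QT(Q)Q^\top z .
\end{equation}

\emph{Step 4: averaging over the bases.} In the basis $Q_i$, the matrix $W_{i-1}$ is diagonal and the increment $W_i-W_{i-1}$ has zero diagonal. They are therefore orthogonal, and
\[
\norm{W_i}_F^2=\norm{W_{i-1}}_F^2+\norm{O_i}_F^2 .
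\]
By \eqref{eq:err}, $\norm{O_i}_F\lesssim p\eps$, so $\norm{W_{p^2}}_F\lesssim p^2\eps$. The diagonal part of each $\hat T(Q_i)$ has operator norm $O(\eps)$, and so does $\hat T(Q_i)-T(Q_i)$. Hence
\[
\Big\|\frac1{p^2}\sum_iQ_iT(Q_i)Q_i^\top\Big\|_{\rm op}\lesssim\eps .
\]
Averaging \eqref{eq:out} over $i$ and using convexity of the square gives $\norm{p^{-2}\sum_iQ_im^{\rm out}(Q_i)}_2\lesssim\eps$. Together with \eqref{eq:err} and \eqref{eq:in}, this yields
\[
\Big\|\frac1{p^2}\sum_iQ_i\hat m(Q_i)-g\Big\|_2\lesssim\eps .
\]
Dividing by $\bar\lambda^2=L/25$ proves the lemma.
\end{proof}

\section{Supplementary Material for the Lower Bounds}
\subsection{Main Result}
\begin{proof}[Proof of Theorem~\ref{thm:lb}]
After rescaling, $[1/2,2]\subseteq[\mathfrak m,\mathcal M]$. It suffices to prove the bound for each of the three terms separately. We do so by applying Lemma~\ref{lem:info} below to three families, each with a single value of $\sigma$. Section~\ref{app:pairs} gives the second term, and Section~\ref{app:band} gives the first and third.
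\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Compare Theorem~\ref{thm:lb} with Theorem~\ref{thm:main} at $\delta=1/10$. If $\eps\ge\alpha$, then $L\asymp1/v\asymp\log(en/d)$, and $\sqrt{d/n}$ is dominated by both terms of the minimum. If $d=O(1)$, then $L\asymp\log(e+n\eps^2)$. If $k\le\sqrt n$, then $\eps\sqrt d\le\sqrt{d/n}$. In the last case, part (b) applies, $\eps d\le1$, and $\eps/\nu\ge(\eps\sqrt n/2)^{5/6}$. So again $L\asymp\log(e+n\eps^2)$.
\end{proof}

\subsection{Two Lemmas}
\begin{lemma}\label{lem:info}
For $s\in\{\pm1\}^r$, let $P_s$ be the law of $y=x+b$. Here $x$ is an AR process with coefficients $w^s$, and $b$ is independent of $x$ with $\PP(b_t\ne0)\le\eps/10$ for all $t$. The law of $b$ may depend on $s$. Suppose that for some law $P$ and all $s,s'$,
\[
\KL(P_s\|P)\le\frac r{200},\qquad\norm{w^s-w^{s'}}_2^2\ge\Delta^2\,\frac{|\{j:s_j\ne s_j'\}|}r .
\]
Then for every estimator there are $s$ and a fixed $k$-sparse $b$ under which $\norm{\hat w-w^s}_2\ge\Delta/7$ with probability at least $1/4$.
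\end{lemma}
\begin{proof}
Take $s$ uniform. Its coordinates are independent, so the mutual informations satisfy $\sum_jI(s_j;y)\le I(s;y)\le r/200$. Let $d_j$ be the total variation distance between the laws of $y$ given $s_j=1$ and given $s_j=-1$. Pinsker's inequality gives $I(s_j;y)\ge d_j^2/2$, so the average of the $d_j$ is at most $0.1$.

Let $w^{\hat s}$ be the hypothesis nearest to $\hat w$. Since $\PP(\hat s_j\neq s_j)\ge(1-d_j)/2$, the expected fraction of wrong coordinates is at least $0.45$. This fraction is therefore at least $0.1$ with probability at least $0.35$. In that case $\norm{\hat w-w^s}_2\ge\frac12\norm{w^{\hat s}-w^s}_2\ge\Delta/7$. By Markov's inequality, $\PP(\norm b_0>k)\le0.1$. Conditioning on a suitable pair $(s,b)$ finishes the proof.
\end{proof}

The next lemma shows that rare outliers can imitate a small shift, or a small increase in variance, of a Gaussian. Let $\varphi$ be the standard normal density.

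\begin{lemma}\label{lem:mask}
Let $N\ge1$ be an integer, $\Lambda=9\sqrt N$ and $0<\eta\le1$. There is a probability measure $\mu$ with the following property. Let $G$ be either a point mass $\delta_z$ with $|z|\le\eta/\Lambda$, or $\cN(0,s)$ with $s\le\eta/\Lambda^2$. Then there is a probability measure $\mu_G$ such that both $\mu$ and $\mu_G$ give mass at least $1-2\eta$ to $\{0\}$, and
\[
\KL(\varphi*\mu_G\,\|\,\varphi*G*\mu)\le6\eta^2e^{-N}.
\]
\end{lemma}
\begin{proof}
Put $a=\sqrt N/3$. Let $P$ be a polynomial of degree at most $N$ with $|P|\le1$ on $[-a,a]$. Bernstein's growth inequality gives, for complex $u$,
\[
|P(u)|\le\Big(|u|/a+\sqrt{1+|u|^2/a^2}\Big)^N\le e^{N|u|/a}.
\]
Cauchy's estimate on the circle of radius $ja/N$ yields $|P^{(j)}(0)|\le(eN/a)^j\le\Lambda^j$. By the Hahn--Banach and Riesz theorems, for $1\le j\le N$ there is a signed measure $\pi_j$ on $[-a,a]$, of total variation at most $\Lambda^j$, with $\int P\,d\pi_j=P^{(j)}(0)$ whenever $\deg P\le N$.

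On polynomials, the operator $P\mapsto\int P(\cdot+u)\,G(du)$ equals $e^{z\partial}$ or $e^{s\partial^2/2}$. Write its inverse as $\sum_jc_j\partial^j$. Thus $c_j=(-z)^j/j!$ in the first case. In the second, $c_{2i}=(-s/2)^i/i!$ and the odd coefficients vanish. In both cases, for $j\ge1$,
\[
|c_j|\le\eta\,2^{1-j}\Lambda^{-j},\qquad j!\,c_j^2\le\eta^2\Lambda^{-2j}.
\]
Define
\[
\pi=\sum_{j=1}^Nc_j\pi_j,\qquad\bar\pi=\eta\sum_{j=1}^N2^{1-j}\Lambda^{-j}|\pi_j| .
\]
Then $|\pi|\le\bar\pi$, the measure $\bar\pi$ does not depend on $G$, and its mass $\bar\eta$ is at most $2\eta$. Moreover, $\int d\pi=0$ and $\int u^j\,d\pi=j!\,c_j$ for $1\le j\le N$. So
\[
\mu=\frac{\delta_0+\bar\pi}{1+\bar\eta},\qquad\mu_G=\frac{\delta_0+G*(\bar\pi-\pi)}{1+\bar\eta}
\]
are probability measures with the required atoms.

Let $g=\varphi*G$. Then $g*\mu\ge g/(1+\bar\eta)$, and $g*\mu-\varphi*\mu_G=D/(1+\bar\eta)$ with $D=g-\varphi+g*\pi$. The divergence is at most the $\chi^2$ divergence, and hence at most $\int D^2/g$. This integral is finite, since $g$ is a Gaussian density of variance at least one and $\pi$ has compact support.

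Let $\mathrm{He}_j$ be the monic Hermite polynomials for $g$. They satisfy $\int\mathrm{He}_j^2\,g\ge j!$ and $\int\mathrm{He}_j(u+x)g(x)\,dx=u^j$. Applying the inverse operator to the latter identity at $u=0$ shows that $\int\mathrm{He}_j\,\varphi=j!\,c_j$. So $\int D=0$, and $\int D\,\mathrm{He}_j=\int u^jd\pi-j!\,c_j$ for $j\ge1$, which vanishes for $j\le N$. By Parseval's identity,
\[
\int\frac{D^2}g\le\sum_{j>N}\Big(\frac{8\eta^2a^{2j}}{j!}+2\,j!\,c_j^2\Big)\le10\eta^2\sum_{j>N}e^{-j}\le6\eta^2e^{-N}.
\]
Here we used $a^{2j}/j!\le(e/9)^j\le e^{-j}$ for $j>N$.
\end{proof}

\subsection{Outliers in Pairs}\label{app:pairs}
Let $N=\lceil\log(e+n\eps^2)\rceil$, $\Lambda=9\sqrt N$ and $\rho=\eps/(1280\Lambda^2)$, so that $\rho\le1/16$. For $s=\pm1$, consider the process with $w^s=(s\rho,0,\dots,0)$ and $\sigma^2=1-\rho^2$. It has $\gamma_h=(s\rho)^{|h|}$, and its spectral density lies in $[1/2,2]$.

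For $t\in\mathbb Z$, $h\ge1$ and $\iota=\pm1$, take independent centered Gaussians $Z_t$ and $Z_{t,h,\iota}$. All have variance $1$, except that $Z_{t,h,\iota}$ has variance $1+(8\rho)^h$ when $\iota=s^h$. Put
\[
x_t=\Big(\frac37-\frac{2\rho}{1-\rho}\Big)^{1/2}Z_t+\sum_{h,\iota}8^{-h/2}(Z_{t,h,\iota}+\iota Z_{t-h,h,\iota}).
\]
This Gaussian process has variance $1$ and covariance $\sum_\iota\iota\,8^{-h}\Var Z_{t,h,\iota}=(s\rho)^h$ at lag $h\ge1$. So it is the required process.

For each $h$, apply Lemma~\ref{lem:mask} with $\eta_h=\Lambda^2(8\rho)^h$ and $G_h=\cN(0,(8\rho)^h)$, and call the two measures $\mu^h$ and $\mu^h_{G_h}$. Note that $\sum_h\eta_h\le16\Lambda^2\rho=\eps/80$. Independently of everything else, draw $u_{t,h,\iota}$ from $\mu^h$ if $\iota=s^h$, and from $\mu^h_{G_h}$ otherwise. Put
\[
b_t=\sum_{h,\iota}8^{-h/2}(u_{t,h,\iota}+\iota u_{t-h,h,\iota}).
\]
The expected number of non-zero variables in this sum is at most $8\sum_h\eta_h\le\eps/10$. So the sum is almost surely finite, and $\PP(b_t\ne0)\le\eps/10$.

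The observations are a function, the same for both $s$, of the independent variables $Z_t$ and $Z_{t,h,\iota}+u_{t,h,\iota}$. Let $P$ be the law of $y$ obtained when each of the latter has law $\varphi*G_h*\mu^h$. For each $h$, at most $4n$ of them affect $y_1,\dots,y_n$. By the data processing inequality,
\[
\KL(P_s\|P)\le24\,ne^{-N}\sum_h\eta_h^2\le\frac{24}{6400}\,n\eps^2e^{-N}\le\frac1{200}.
\]
Lemma~\ref{lem:info} applies with $r=1$ and $\Delta=2\rho$, which is of order $\eps/\log(e+n\eps^2)$.

\subsection{Narrow Band Perturbations}\label{app:band}
\textbf{The family.} Let $q=\lceil d/2\rceil$, $1\le r\le\lceil q/2\rceil$ and $0<a\le1/4$. Put $\omega_j=2\pi j/q$. For $s=(s_0,\dots,s_{r-1})\in\{\pm1\}^r$, take $\sigma=1$ and
\[
w^s_h=\frac aq\Big(1-\frac{|h-q|}q\Big)_+\ \sum_{j=0}^{r-1}s_j\cos(\omega_jh).
\]
This vector is supported on $1\le h\le2q-1\le d$. The triangular factor is at least $1/2$ on $q$ consecutive integers. On those integers the cosines are orthogonal, with squared norms at least $q/2$. So the separation condition of Lemma~\ref{lem:info} holds with
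\[
\Delta^2=\frac{a^2r}{2q}.
\]
Next,
\[
\Big|\sum_hw_h^se^{ih\omega}\Big|\le g(\omega):=\frac a{2q}\sum_{j=0}^{r-1}\big(F_q(\omega+\omega_j)+F_q(\omega-\omega_j)\big).
\]
The function $g$ is even, does not depend on $s$, and has mean $ar/q$. Since $\sum_{j=0}^{q-1}F_q(\omega\pm\omega_j)=q$, we have $g\le a\le1/4$. By the maximum principle, each process is stable. Its spectral density satisfies
\begin{equation}\label{eq:env}
\tfrac12\le1-2g\le(1+g)^{-2}\le f_s\le(1-g)^{-2}\le1+4g\le2 .
\end{equation}

\textbf{The first term.} Take $b=0$, $r=\lceil q/2\rceil\ge d/4$, $a=\frac1{80}\sqrt{d/n}$ and $P=\cN(0,I_n)$. By \eqref{eq:env}, the eigenvalues $\lambda_i$ of the covariance of $x$ lie in $[1/2,2]$ and within $4a$ of $1$. Hence
\[
\KL(P_s\|P)=\frac12\sum_i(\lambda_i-1-\log\lambda_i)\le\frac12\sum_i(\lambda_i-1)^2\le8na^2\le\frac r{200}.
\]
Lemma~\ref{lem:info} applies with $\Delta\ge a/2$.

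\textbf{The third term.} For a large universal constant $C$, let
\[
\eta=\frac\eps{40},\qquad N=\Big\lceil C\log\frac{en}{\eps d}\Big\rceil,\qquad\Lambda=9\sqrt N,\qquad v_0=\frac{\eta^2}{24\Lambda^2\log(1/\eta)} .
\]
Then $v_0$ is within universal constant factors of $v$. If $4v_0q\le1$, take $r=1$ and $a=v_0q$. Otherwise take $r=\lfloor4v_0q\rfloor$ and $a=1/4$. In both cases $r\le\lceil q/2\rceil$, and
\[
\frac{ar}q\le v_0,\qquad r\ge v_0q,\qquad\Delta^2\ge\min\Big\{\frac{v_0^2q}2,\frac{v_0}{16}\Big\}.
\]
Write $x=x'+Z/\sqrt2$, where $Z$ is standard white noise and $x'$ is an independent stationary Gaussian process with spectral density $f_s-1/2$.

The outliers are generated independently of $(x',Z)$ as follows. First draw a stationary Gaussian process $z$ with spectral density $1+4g-f_s$. By \eqref{eq:env}, this density lies between $0$ and $6g$, so $\Var z_t\le6v_0$. Let $G_t$ be the point mass at $\sqrt2z_t$. Given $z$, draw the variables $\sqrt2b_t$ independently, from $\mu_{G_t}$ if $\sqrt2|z_t|\le\eta/\Lambda$, and from $G_t*\mu$ otherwise. The Gaussian tail bound gives
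\[
\PP(b_t\ne0)\le2\eta+2\exp\Big(-\frac{\eta^2}{24\Lambda^2v_0}\Big)=4\eta=\frac\eps{10}.
\]

Let $P$ be the law of $x'+z+(Z+u)/\sqrt2$, where the $u_t$ are i.i.d.\ with law $\mu$ and independent of the rest. The process $x'+z$ is Gaussian with spectral density $1/2+4g$, so $P$ does not depend on $s$. Given $(x',z)$, both $P_s$ and $P$ are product measures. After the same affine change of variable, their $t$-th factors either coincide or equal $\varphi*\mu_{G_t}$ and $\varphi*G_t*\mu$. Lemma~\ref{lem:mask} and the joint convexity of the divergence give
\[
\KL(P_s\|P)\le6n\eta^2e^{-N}\le\frac{v_0q}{200}\le\frac r{200}.
\]
The middle inequality requires $e^N/N$ to exceed a universal multiple of $(n/q)\log(1/\eta)$, which holds when $C$ is large. Lemma~\ref{lem:info} now gives a lower bound of order $\min\{v\sqrt d,\sqrt v\}$. \qed

\end{document}
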